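\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{algpseudocode}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{operation}{Operation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\begin{document}

\title{Hardness of approximation for scheduling with release times in green manufacturing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gong and Mumey gave approximation schemes for scheduling with rejection on parallel machines that have equal speeds, non-uniform energy consumption rates and a hard bound on the total energy.
They asked about release times and other objectives.
We prove two lower bounds for the case where jobs have release times and the number of machines is part of the input.
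The maximum flow time, which equals the makespan when all release times are zero, is NP-hard to approximate within any factor below $\frac32$.
The makespan is NP-hard to approximate within an additive error of $c$ times the longest processing time, for any $c<\frac12$.
Both bounds hold without rejection, for integer release times, processing times arbitrarily close to $1$ or $2$, and rates arbitrarily close to $1$.
On such instances the constant $\frac12$ is best possible, and both gaps disappear if the rates are uniform.
For general instances with rejection, we give a $(3+\epsilon)$-approximation algorithm for the maximum flow time plus the total penalty.
\end{abstract}

\section{Introduction}

In {\em green manufacturing}, a production plan has to respect a limit on the energy it uses.
Machines of the same speed may differ in how much energy they need, so the limit pushes work towards the efficient machines, while the wish to finish early spreads it out.
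When all jobs are available at the start, this conflict can be resolved almost optimally~\cite{LO24}.
Gong and Mumey~\cite{GM25} showed that this remains possible, in quasi-polynomial time, when jobs may be rejected at a penalty.

They closed their paper by proposing release times and other objectives for further study.
We show that their schemes meet a barrier in this direction.
Once jobs arrive over time, arbitrarily small differences between the energy consumption rates create a constant gap in approximability.

\subsection{Model}

We are given machines $M_1,\ldots,M_m$ of equal speed with energy consumption rates $0\le r_1\le\ldots\le r_m$, a job set $J=\{J_1,\ldots,J_n\}$, and a bound $U>0$.
Job $J_j$ has a {\em release time} $a_j\ge0$, a processing time $p_j>0$ and a rejection penalty $e_j>0$.
A solution splits $J$ into a set $A$ of accepted jobs and a set $R$ of rejected jobs.
It processes each $J_j\in A$ on one machine, without preemption and not before time $a_j$.
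Processing $J_j$ on $M_i$ uses $r_ip_j$ units of energy, and an idle machine uses none.
The solution is {\em feasible} if its total energy is at most $U$.

Let $C_j$ be the completion time of $J_j$.
The {\em makespan} is $C_{\max}(A)=\max_{J_j\in A}C_j$, and the {\em maximum flow time} is $F_{\max}(A)=\max_{J_j\in A}(C_j-a_j)$. Both are $0$ if $A=\emptyset$.
We consider the two problems
\begin{align}
&P\mid rej,U,r_i,a_j\mid C_{\max}(A)+\textstyle\sum_{J_j\in R}e_j, \tag{C}\\
&P\mid rej,U,r_i,a_j\mid F_{\max}(A)+\textstyle\sum_{J_j\in R}e_j, \tag{F}
\end{align}
in which $m$ is part of the input.
If all release times are zero, each of them is exactly the problem of~\cite{GM25}.

For either problem, fix an optimal solution with cost $Z^*$, accepted set $A^*$ and rejected set $R^*$.
As in~\cite{GM25}, let $Q^*$ be the larger of the longest processing time in $A^*$ and the largest penalty in $R^*$.
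Then $Q^*\le Z^*$, so an additive error of $cQ^*$ implies an approximation ratio of $1+c$.
We use the standard abbreviations PTAS, QPTAS and FPTAS for polynomial, quasi-polynomial and fully polynomial time approximation schemes.

\subsection{Literature review for related problems}

Without rejection and release times, the problem is $P\mid U,r_i\mid C_{\max}$.
Li et al.~\cite{LZL16} obtained the ratio $2$, Jiang et al.~\cite{JTL23} lowered it to $\frac{\sqrt{33}+1}4$, and Li and Ou~\cite{LO24} gave a PTAS.
Recently, Li~\cite{Li26} gave a PTAS for the more general case where the cost of a job is the rate of its machine times an arbitrary job weight.
For completely arbitrary assignment costs, the $\frac32$-hardness of restricted assignment~\cite{LST90} applies.
As Li points out, that reduction does not carry over to costs given by rates, because all jobs then rank the machines in the same order.

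Rejection was introduced by Bartal et al.~\cite{BLM00}.
For rejection together with an energy bound, Gong and Mumey~\cite{GM25} gave a $(2+\epsilon)$-approximation algorithm whose running time is exponential in $\frac1\epsilon$, a QPTAS, a PTAS for uniform rates, and an FPTAS for fixed $m$.
The analysis of their FPTAS gives the additive guarantee $Z^*+\epsilon Q^*$.
For $P\mid\mid C_{\max}$, Buchem et al.~\cite{BRVW21} achieved a guarantee of this form with $m$ part of the input.

With release times but no energy bound, the makespan has a PTAS~\cite{HS89}.
For the maximum flow time, the first-in-first-out rule has ratio $3-\frac2m$~\cite{BCM98,Mas04}, and there is an FPTAS for fixed $m$~\cite{Mas04}.
Liu and Reis~\cite{LR25} obtained the ratio $3$ for machines with closing times, by extending a rounding rule of Tijdeman~\cite{Tij80} to jobs of different sizes.

The closest hardness result we know is due to Huang and Lloyd~\cite{HL03}.
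They showed that it is NP-complete to assign jobs with {\em fixed} start times to machines with different costs per unit time within a cost bound.
This does not give a gap for (C) or (F), where jobs may be delayed and a small delay may save energy.
To our knowledge, no constant lower bound on the approximation ratio of (F) was known.

\subsection{Our results}

Our main result is that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has a ratio $\rho<\frac32$ for (F), and none guarantees the cost $Z^*+cQ^*$ with $c<\frac12$ for (C) (Theorem~\ref{thm:lower}).
So the QPTAS of~\cite{GM25} cannot be extended to (F) unless NP has quasi-polynomial time algorithms.
Unless $\mathrm{P}=\mathrm{NP}$, the schemes of~\cite{LO24,Li26} cannot be extended to the maximum flow time either.

The reduction uses no rejection.
It produces {\em $\delta$-simple} instances, in which the release times are integers and the processing times fall short of $1$ or $2$ by less than $\delta$ in total.
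Every schedule that beats the gap is forced to fill the time horizon of every machine in one of $m$ patterns.
All these schedules use almost the same energy.
We choose the small deviations in the processing times so that the energy bound confines each job to a prescribed list of machines, although all jobs rank the machines alike.

We complement the lower bounds with algorithms.
For $\delta$-simple instances without rejection, our bounds on the additive error are as follows (Theorems~\ref{thm:gap} and~\ref{thm:simple}).
\begin{center}
\begin{tabular}{l|c|c}
rates & achievable & NP-hard\\\hline
uniform & $\delta$ for (C) and (F) & --\\
non-uniform & $1+\delta$ for (C) & $1-\delta$ for (C) and (F)
\end{tabular}
\end{center}
For general instances with rejection, we achieve the ratio $3+\epsilon$ for (F) and the cost $Z^*+(1+\epsilon)Q^*$ for (C), in time polynomial in the input size and $\frac1\epsilon$ (Theorem~\ref{thm:general}).
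Hence neither constant in Theorem~\ref{thm:lower} can be raised by more than a factor of two.
Our lower bounds need release times, and they do not exclude a multiplicative PTAS for (C).

Section~2 collects two basic facts.
Section~3 proves that an auxiliary counting problem is NP-hard, and Section~4 turns it into a scheduling instance.
Sections~5 and~6 contain the algorithms for $\delta$-simple and general instances.
Section~7 lists open questions.

\section{Preliminaries}

We write $[k]=\{1,\ldots,k\}$.
For $J'\subseteq J$, let $P(J')$ be its total processing time and $E(J')$ its total penalty.
Jobs are indexed so that $a_1\le\ldots\le a_n$.

The energy of a schedule depends only on the assignment of jobs to machines.
The {\em canonical schedule} of an assignment runs the jobs of each machine in index order, each as early as possible.
The following fact is standard.

\begin{lemma}
\label{lem:canon}
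Let $S$ be the index set of the jobs on one machine. In the canonical schedule, every $j\in S$ satisfies
\[
C_j=\max_{g\in S,\ g\le j}\Big(a_g+\sum_{h\in S,\ g\le h\le j}p_h\Big).
\]
Among all schedules with the same assignment, the canonical one minimizes both the makespan and the maximum flow time.
\end{lemma}
\begin{proof}
Each job starts at the later of its release time and the completion time of its predecessor, so the formula follows by induction.
The jobs $J_h$ with $h\in S$ and $g\le h\le j$ are all released in $[a_g,a_j]$.
In any schedule, the last of them finishes no earlier than $a_g$ plus their total processing time, and its flow time is at least this value minus $a_j$.
\end{proof}

\begin{definition}
\label{def:simple}
Let $0<\delta\le\frac12$. The {\em length} of $J_j$ is $\ell_j=\lceil p_j\rceil$.
An instance is {\em $\delta$-simple} if all release times are integers, all lengths are $1$ or $2$, and $\sum_j(\ell_j-p_j)<\delta$.
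Jobs of length $1$ are {\em short} and jobs of length $2$ are {\em long}.
The {\em rounded schedule} of an assignment is its canonical schedule when each $p_j$ is replaced by $\ell_j$.
\end{definition}

The next lemma is immediate from the formula in Lemma~\ref{lem:canon}.

\begin{lemma}
\label{lem:rounded}
In a $\delta$-simple instance, the completion time of $J_j$ in the rounded schedule is an integer in $[C_j,C_j+\delta)$, where $C_j$ is its completion time in the canonical schedule.
\end{lemma}

\section{A counting problem with lists}

For a sequence $\sigma$ of positive integers, let
\[
N_\sigma(s,k)=|\{j\le s:\sigma(j)\le k\}|.
\]

\begin{definition}
\label{def:count}
A {\em counting instance} consists of integers $q$ and $B$, non-empty lists $L'_1,\ldots,L'_q\subseteq[B]$, integer demands $c_1,\ldots,c_B\ge0$ with sum $q$, and a set of {\em checks}.
A check is an equation $N_\sigma(s,k)=v$ with $s\in[q]$, $k\in[B-1]$ and $v\in\{0,\ldots,q\}$. There is at most one check for each pair $(s,k)$.
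A {\em solution} is a map $\sigma:[q]\to[B]$ that satisfies $\sigma(s)\in L'_s$ for all $s$, takes each value $b$ exactly $c_b$ times, and passes all checks.
\end{definition}

\begin{lemma}
\label{lem:count}
It is NP-hard to decide whether a counting instance with $B\ge3$ has a solution.
\end{lemma}
\begin{proof}
We reduce from {\sc Exact Cover by 3-Sets}~\cite{GJ79}.
Let the universe be $X=\{4,\ldots,B\}$ and let there be $h$ triples. We may assume $3h\ge|X|$.
Set $q=8h$ and
\[
c_1=4h,\qquad c_2=h,\qquad c_3=3h-|X|,\qquad c_x=1\ \ (x\in X).
\]
Let $\{x,y,z\}$ be the $g$-th triple and put $o=8(g-1)$. The positions $o+1,\ldots,o+8$ get the lists
\[
\{1,2\},\ \{1,x\},\ \{1,3\},\ \{1,y\},\ \{1,3\},\ \{1,z\},\ \{1,3\},\ \{1,2\}.
\]
For each $g$, we add the checks
\begin{align}
N_\sigma(o+2i,1)&=4(g-1)+i, && i=1,2,3,4,\label{eq:check1}\\
N_\sigma(o+2i+1,2)&=5(g-1)+1+i, && i=1,2,3.\label{eq:check2}
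\end{align}

Suppose that $\sigma$ respects the lists. For a given triple, let $u_i=1$ if $\sigma(o+i)=1$ and $u_i=0$ otherwise.
The checks in Eq.(\ref{eq:check1}) hold for all triples if and only if every triple satisfies
\[
u_1+u_2=u_3+u_4=u_5+u_6=u_7+u_8=1.
\]
The positions $o+1$ and $o+8$ are always counted by $N_\sigma(\cdot,2)$, and a position $o+i$ with $2\le i\le7$ is counted exactly when $u_i=1$.
By induction on $g$, the checks in Eq.(\ref{eq:check2}) hold for all triples if and only if every triple satisfies
\[
u_2+u_3=u_4+u_5=u_6+u_7=1.
\]
So all checks are passed exactly when $u_1,\ldots,u_8$ alternate for every triple.
This means that the eight values of each triple are
\[
(1,x,1,y,1,z,1,2)\qquad\mbox{or}\qquad(2,1,3,1,3,1,3,1).
\]
Call the triple chosen in the first case.
The demands $c_1$ and $c_2$ are met for every choice.
The demands $c_x$, $x\in X$, are met if and only if the chosen triples form an exact cover, and then $c_3$ is met as well.
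\end{proof}

The scheduling instance will impose a lower and an upper bound on {\em every} count, and the ranges for consecutive values of $k$ may meet only at an endpoint.
We pad the sequence to make room for these ranges.

\begin{operation}
\label{op:pad}
Let $m=2qB$. Form lists $L_1,\ldots,L_m$ in three parts, and define integers $\lo(s,k)\le\hi(s,k)$ for $s\in[m]$ and $0\le k\le B$.
\begin{itemize}
\item The first $qB$ lists are singletons, and each $\{b\}$ occurs $q$ times.
For $s$ in this part, both bounds equal $|\{j\le s:L_j\subseteq[k]\}|$.
\item The next $q$ lists are $L'_1,\ldots,L'_q$. Let $s$ be in this part.
Both bounds are $0$ if $k=0$, both are $s$ if $k=B$, and both are $qk+v$ if there is a check $N_\sigma(s-qB,k)=v$.
In all other cases, $\lo(s,k)=qk$ and $\hi(s,k)=qk+q$.
\item The last $q(B-1)$ lists are singletons, and each $\{b\}$ occurs $q-c_b$ times.
For $s$ in this part, both bounds equal $2qk-|\{j>s:L_j\subseteq[k]\}|$.
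\end{itemize}
\end{operation}

A map $\tau:[m]\to[B]$ is {\em valid} if $\tau(s)\in L_s$ for all $s$, it takes each value exactly $2q$ times, and $\lo(s,k)\le N_\tau(s,k)\le\hi(s,k)$ for all $s$ and $k$.

\begin{lemma}
\label{lem:pad}
A valid map exists if and only if the counting instance has a solution.
Moreover, for every $s$, both bounds are $0$ at $k=0$, both are $s$ at $k=B$, and
\begin{equation}
\label{eq:room}
\hi(s,k-1)\le\lo(s,k),\qquad \hi(s,k)-\lo(s,k-1)\le2q\qquad(k\in[B]).
\end{equation}
\end{lemma}
\begin{proof}
A map $\tau$ that respects the lists is determined by its middle part $\sigma$.
It takes each value $2q$ times exactly when $\sigma$ meets the demands, and then the bounds of the first and last parts hold automatically.
In the middle part, $N_\tau(s,k)=qk+N_\sigma(s-qB,k)\in[qk,qk+q]$.
So the bounds there hold exactly when $\sigma$ passes all checks.

The values at $k=0$ and $k=B$ follow from the definition.
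In the first and last parts, $\lo=\hi$, and the increase from $k-1$ to $k$ lies in $[0,2q]$.
In the middle part, both bounds lie in $[qk,qk+q]$ for every $0\le k\le B$.
Eq.(\ref{eq:room}) follows in both cases.
\end{proof}

\section{Lower bounds for (C) and (F)}

Fix a rational $0<\delta\le\frac12$ and a counting instance with $B\ge3$, padded by Operation~\ref{op:pad}.
We first choose the release times and lengths of the jobs, then a list for each job, and finally the exact processing times and the bound $U$.
Until Theorem~\ref{thm:lower}, all jobs have to be accepted.

\subsection{Machines, jobs and tilings}

There are $m=2qB$ machines, divided into $B$ {\em groups} of $2q$ machines. For now, the machines of group $b$ have rate $b$.
Let $H=2m+1$. For each {\em stage} $s\in[m]$, we create
\begin{itemize}
\item one short job $T_s$, released at time $2s-2$;
\item $m-s$ long jobs released at time $2s-2$, called the {\em even jobs} of stage $s$;
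\item $s$ long jobs released at time $2s-1$, called the {\em odd jobs} of stage $s$.
\end{itemize}
So $n=m(m+1)$. The processing times will be chosen so that the instance is $\delta$-simple.

Let $I_j=[a_j,a_j+\ell_j)$, and call $[t,t+1)$ {\em slot} $t$ for $t=0,\ldots,2m$.
Every slot lies in exactly $m$ of the intervals $I_j$.
Indeed, slot $2s-2$ lies in $1+(m-s)+(s-1)$ of them, slot $2s-1$ lies in $(m-s)+s$ of them, and slot $2m$ lies in those of the $m$ odd jobs of stage $m$.

\begin{definition}
An assignment of all jobs is a {\em tiling} if, on every machine, the intervals $I_j$ of its jobs partition $[0,H)$.
\end{definition}

\begin{example}
The same pattern of jobs with $m=3$ and $H=7$ has the following tiling. The rows are the machines, and the short jobs are underlined.
\[
\begin{array}{llll}
\underline{[0,1)}&[1,3)&[3,5)&[5,7)\\
{[0,2)}&\underline{[2,3)}&[3,5)&[5,7)\\
{[0,2)}&[2,4)&\underline{[4,5)}&[5,7)
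\end{array}
\]
A machine changes from even jobs to odd jobs when it runs its short job. The odd jobs of a stage therefore record where the short jobs have gone so far.
\end{example}

\begin{lemma}
\label{lem:force}
If a schedule has makespan at most $H+1-\delta$ or maximum flow time at most $3-\delta$, then its assignment is a tiling.
\end{lemma}
\begin{proof}
The last release time is $H-2$, so the second condition implies the first.
By Lemmas~\ref{lem:canon} and~\ref{lem:rounded}, the makespan of the rounded schedule is an integer smaller than $H+1$, and thus at most $H$.
The lengths sum to $mH$, so in the rounded schedule all $m$ machines are busy throughout $[0,H)$.

Let $S_j\ge a_j$ be the start time of $J_j$ in that schedule.
The intervals $[S_j,S_j+\ell_j)$ cover each point of $[0,H)$ exactly $m$ times, and so do the intervals $I_j$.
Integrating the function $t\mapsto t$ over both families gives $\sum_j\ell_j(S_j-a_j)=0$.
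Hence $S_j=a_j$ for all $j$.
\end{proof}

\begin{lemma}
\label{lem:shape}
An assignment is a tiling if and only if every machine receives exactly one short job, and the other jobs on the machine of $T_s$ are one even job of each stage $1,\ldots,s-1$ and one odd job of each stage $s,\ldots,m$.
Every bijection between the short jobs and the machines extends to a tiling.

If $\tau(s)$ is the group of $T_s$ in a tiling, then the groups $1,\ldots,k$ receive $N_\tau(s,k)$ odd jobs and $2qk-N_\tau(s,k)$ even jobs of stage $s$.
\end{lemma}
\begin{proof}
Since $H$ is odd, each machine in a tiling needs a short job. There are $m$ short jobs, so it has exactly one.
The machine of $T_s$ must then cover $[0,2s-2)$ and $[2s-1,H)$ by long jobs, which gives the stated form.
Conversely, every assignment of this form is a tiling.

In this form, the machines of $T_1,\ldots,T_s$ need an odd job of stage $s$, and the other $m-s$ machines need an even job of stage $s$.
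These are exactly the numbers available. The remaining claims follow.
\end{proof}

\subsection{Expressing the counting bounds by lists}

We now give each job a list of groups. The lists are not part of the scheduling instance. They will be enforced by the energy bound.

\begin{operation}
\label{op:lists}
The short job $T_s$ gets the list $L_s$.
For the odd jobs of stage $s$, put $(\alpha_k,\beta_k)=(\lo(s,k),\hi(s,k))$.
For the even jobs of stage $s$, put $(\alpha_k,\beta_k)=(2qk-\hi(s,k),\,2qk-\lo(s,k))$.
In each of these two sets, give the list $\{k\}$ to $\alpha_k-\beta_{k-1}$ jobs for each $k\in[B]$, and give the list $\{k,k+1\}$ to $\beta_k-\alpha_k$ jobs for each $k\in[B-1]$.
\end{operation}

By Eq.(\ref{eq:room}), these numbers are non-negative.
As $\beta_0=0$, they add up to $\alpha_B$, which is $s$ for the odd jobs and $m-s$ for the even jobs.
So each job gets exactly one list.

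\begin{lemma}
\label{lem:lists}
There is a tiling that puts every job into a group of its list if and only if there is a valid map.
\end{lemma}
\begin{proof}
Consider the odd jobs, or the even jobs, of one stage.
If they are placed according to their lists, the number of them in the groups $1,\ldots,k$ is $\alpha_k$ plus the number of jobs with list $\{k,k+1\}$ that go to group $k$.
These choices are independent for different $k$.
Hence prescribed numbers of jobs per group can be realized within the lists if and only if, for every $k$, their sum over the groups $1,\ldots,k$ lies in $[\alpha_k,\beta_k]$.

For the numbers in Lemma~\ref{lem:shape}, this condition reads $\lo(s,k)\le N_\tau(s,k)\le\hi(s,k)$, both for odd and for even jobs.
So the map $\tau$ of a tiling that respects the lists is valid.
Conversely, given a valid $\tau$, put the jobs $T_s$ on distinct machines, with $T_s$ in group $\tau(s)$.
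By the above, this extends to a tiling that respects the lists.
\end{proof}

\subsection{Enforcing the lists by the energy bound}

A tiling uses every slot of every machine once.
So if we charge a price for each slot of each machine, all tilings pay the same total.
Adding such prices to the energy does not change which tilings are cheapest, but it does change which groups an individual job prefers.

For a slot $t$ and a group $b$, define the {\em price}
\[
\pi_t(b)=
\begin{cases}
2b^2&\mbox{if $t$ is odd},\\
1&\mbox{if $t=2s-2$ for some $s\in[m]$ and $b\notin L_s$},\\
0&\mbox{otherwise}.
\end{cases}
\]
Let $f_j(b)$ be the sum of $\pi_t(b)$ over the slots $t$ in $I_j$.

\begin{operation}
\label{op:weights}
Define a weight for each job by
\[
w_j=
\begin{cases}
0&\mbox{if $J_j$ is short},\\
4k&\mbox{if $J_j$ is long and has the list $\{k\}$},\\
f_j(k+1)-f_j(k)&\mbox{if $J_j$ is long and has the list $\{k,k+1\}$}.
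\end{cases}
\]
Put $\eta=\frac{\delta}{8B^2n}$ and $p_j=\ell_j-\eta w_j$. Let $\phi_j(b)=f_j(b)-w_jb$ for $b\in[B]$.
\end{operation}

\begin{lemma}
\label{lem:argmin}
For every job, $0\le w_j\le4B$, and the minimizers of $\phi_j$ are exactly the groups in its list. The instance is $\delta$-simple.
\end{lemma}
\begin{proof}
For the short job $T_s$, the function $\phi_j$ is $0$ on $L_s$ and $1$ elsewhere.

A long job covers one odd slot and one even slot. So $f_j(b)-2b^2\in\{0,1\}$ for all $b$, and
\[
4b+1\le f_j(b+1)-f_j(b)\le4b+3\qquad(b\in[B-1]).
\]
This gives $0\le w_j\le 4B$.
Now consider $\phi_j(b+1)-\phi_j(b)=f_j(b+1)-f_j(b)-w_j$.
For the list $\{k\}$, it is negative if $b<k$ and positive if $b\ge k$.
For the list $\{k,k+1\}$, it is negative if $b<k$, zero if $b=k$, and positive if $b>k$.
In both cases the minimizers are as claimed.

Finally, $\sum_j(\ell_j-p_j)\le4Bn\eta<\delta$.
\end{proof}

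To define the energy bound, let
\[
K=2qH\sum_{b=1}^Bb,\qquad
\Lambda=2q\sum_{b=1}^B\sum_{t=0}^{2m}\pi_t(b),\qquad
\Phi=\sum_{j=1}^n\min_{b\in[B]}\phi_j(b),
\]
and set
\begin{equation}
\label{eq:U}
U=K+\eta(\Phi-\Lambda).
\end{equation}

\begin{lemma}
\label{lem:energy}
A tiling uses energy at most $U$ if and only if it puts every job into a group of its list. Moreover, $U\ge P(J)$.
\end{lemma}
\begin{proof}
Let $b(j)$ be the group of $J_j$ in a tiling.
Each slot is covered $2q$ times in each group, so $\sum_jb(j)\ell_j=K$ and $\sum_jf_j(b(j))=\Lambda$.
The energy of the tiling is therefore
\[
K-\eta\sum_jw_jb(j)=K+\eta\Big(\sum_j\phi_j(b(j))-\Lambda\Big)=U+\eta\sum_j\Big(\phi_j(b(j))-\min_b\phi_j(b)\Big).
\]
Every term of the last sum is non-negative. By Lemma~\ref{lem:argmin}, it is zero exactly when $b(j)$ is in the list of $J_j$.

For the second claim, $\phi_j\ge-4B^2$ and $f_j\le3B^2$ give $\Phi-\Lambda\ge-7B^2n$.
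Since $K=mH(B+1)/2\ge2mH$, we get $U>K-1\ge mH\ge P(J)$.
\end{proof}

\subsection{The complete reduction}

\begin{theorem}
\label{thm:gap}
Fix a rational $0<\delta\le\frac12$.
Given an integer $H$ and a $\delta$-simple instance with all rates in $[1,1+\delta]$ and $r_1P(J)\le U$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[(i)] Some feasible schedule of all jobs starts every job at its release time and has $F_{\max}\le2$ and $C_{\max}\le H$.
\item[(ii)] Every feasible schedule of all jobs has $F_{\max}>3-\delta$ and $C_{\max}>H+1-\delta$.
\end{itemize}
This holds even if all numbers have numerators and denominators bounded by a polynomial in $n$.
\end{theorem}
\begin{proof}
Apply Operations~\ref{op:pad}--\ref{op:weights} and Eq.(\ref{eq:U}) to a counting instance from Lemma~\ref{lem:count}.
This takes polynomial time and produces numbers of the stated size.

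Suppose that the counting instance has a solution.
By Lemmas~\ref{lem:pad}, \ref{lem:lists} and~\ref{lem:energy}, some tiling uses energy at most $U$.
As $p_j\le\ell_j$, every job can start at its release time, and (i) holds.

Suppose that (ii) fails.
By Lemma~\ref{lem:force}, some tiling uses energy at most $U$.
By Lemmas~\ref{lem:energy}, \ref{lem:lists} and~\ref{lem:pad}, the counting instance has a solution.

It remains to bring the rates close to $1$.
Replace each rate $b$ by $1+\delta b/B$, and replace $U$ by $P(J)+\delta U/B$.
A schedule of all jobs that used energy $W$ now uses $P(J)+\delta W/B$, so the same schedules are feasible as before.
By Lemma~\ref{lem:energy}, they include the one that puts all jobs on $M_1$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $1\le\rho<\frac32$ and $0\le c<\frac12$ be constants. Unless $\mathrm{P}=\mathrm{NP}$,
\begin{itemize}
\item[(a)] problem {\rm(F)} has no polynomial-time $\rho$-approximation algorithm;
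\item[(b)] no polynomial-time algorithm for problem {\rm(C)} always returns a feasible solution of cost at most $Z^*+cQ^*$.
\end{itemize}
Both statements also hold if rejection is forbidden.
They hold for quasi-polynomial time algorithms unless every problem in $\mathrm{NP}$ can be solved in quasi-polynomial time.
\end{theorem}
\begin{proof}
Take the instances of Theorem~\ref{thm:gap} with $\delta\le\min\{\frac12,\,3-2\rho,\,1-2c\}$.
If rejection is allowed, give every job the penalty $H+1\ge3$.
In case (i), no optimal solution rejects a job, so $Q^*\le2$.
An algorithm as in (a) then returns a cost of at most $2\rho\le3-\delta$, and one as in (b) returns a cost of at most $H+2c\le H+1-\delta$.
In case (ii), no feasible solution has such a cost, whether or not it rejects a job.
So either algorithm would distinguish the two cases.
\end{proof}

\section{Algorithms for $\delta$-simple instances}

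This section shows that the gaps in Theorem~\ref{thm:gap} are caused by the non-uniform rates, and that the makespan gap is essentially the largest possible for $\delta$-simple instances.
The rounding in part (b) is the familiar pairing argument for half-integral solutions, as used for unsplittable flows in~\cite{Sku02}.

\begin{theorem}
\label{thm:simple}
Consider $\delta$-simple instances in which rejection is forbidden and $r_1P(J)\le U$. In polynomial time, one can find a feasible schedule of cost at most
\begin{itemize}
\item[(a)] $Z^*+\delta$ for {\rm(C)} and for {\rm(F)}, if the rates are uniform;
\item[(b)] $Z^*+1+\delta$ for {\rm(C)}, with arbitrary rates.
\end{itemize}
\end{theorem}
\begin{proof}
Let $V$ be the cost of the rounded schedule of an optimal assignment.
By Lemma~\ref{lem:rounded}, $V$ is an integer and $V\le Z^*+\delta$.
It lies in $[1,2n]$ for (F) and in $[a_n+1,a_n+2n]$ for (C), so we can try all its values.

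(a) All schedules use the same energy.
Put $d_j=V$ for (C) and $d_j=a_j+V$ for (F).
It suffices to place each job, with its length $\ell_j$, inside $[a_j,d_j]$ so that no slot is covered more than $m$ times.
Such intervals can be distributed to $m$ machines greedily.

The rounded optimal schedule is such a placement, and its start times are integers in $\bigcup_j[a_j,a_j+2n]$.
Both $a_j$ and $d_j$ are non-decreasing in $j$, so two jobs of equal length that start out of index order can be swapped.
We may thus start the short jobs in index order, and likewise the long jobs.

A dynamic program scans the $O(n^2)$ possible start times.
It records how many short jobs and how many long jobs have started, and how many long jobs started at the time just scanned.
At the next time $t$, it chooses how many jobs of each length to start.
It checks their windows, and checks that they and the long jobs started at time $t-1$ number at most $m$.

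(b) Cut $J_j$ into $\ell_j$ unit pieces.
A piece of $J_j$ may be matched to a pair $(M_i,t)$, where $t$ is an integer with $\max\{a_j,V-2n\}\le t<V$, at cost $r_ip_j/\ell_j$.
Compute a minimum-cost matching of all pieces to distinct pairs.
Its cost is at most $U$: shift the jobs of the rounded optimal schedule to the right until each machine works without a break up to time $V$.

Call a long job {\em split} if its two pieces are on different machines.
On each machine, list the pieces of split jobs by decreasing job index, and join the first to the second, the third to the fourth, and so on.
Also join the two pieces of each split job.
The resulting graph is a union of two matchings, so its vertices can be properly colored red and blue.

Consider two assignments. One sends each split job to the machine of its red piece, and the other to the machine of its blue piece. All other jobs stay with their pieces.
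The average of the two energies is the cost of the matching, so one of the assignments is feasible.

Fix a machine and an index $g$.
The matching puts at most $V-a_g$ pieces of $J_g,\ldots,J_n$ on this machine.
Those of split jobs form red--blue pairs, with at most one piece left over.
So in both assignments, the jobs among $J_g,\ldots,J_n$ on this machine have total length at most $V-a_g+1$.
By Lemma~\ref{lem:canon}, the makespan is at most $V+1$.
\end{proof}

\section{A $(3+\epsilon)$-approximation for (F) and an additive bound for (C)}

We return to general instances with rejection.
A dynamic program chooses the accepted jobs and spreads them fractionally over the machines.
We then round its solution without using more energy.

\subsection{Rounding a fractional assignment}

In this subsection the jobs may be indexed in any order.
Suppose that $p_j\le D$ for all $j$, and that numbers $x_{ij}\ge0$ with $\sum_ix_{ij}=p_j$ are given.
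Put $X_i(t)=\sum_{j\le t}x_{ij}$.
We assign the jobs one at a time, and write $Y_i(t)$ for the total processing time of the jobs among $J_1,\ldots,J_t$ that go to $M_i$.

\begin{operation}
\label{op:round}
In step $t=1,\ldots,n$, machine $M_i$ is a {\em candidate} if $Y_i(t-1)<X_i(t)$.
The {\em deadline} of $M_i$ is the least $s\in[n]$ with $X_i(s)>Y_i(t-1)+D$, or $\infty$ if there is none.
Assign $J_t$ to a candidate with the smallest deadline, breaking ties in favor of the smallest machine index.
\end{operation}

A candidate exists because $\sum_i(X_i(t)-Y_i(t-1))=p_t>0$.
The earliest-deadline rule and the first claim of the next lemma are due to Liu and Reis~\cite{LR25}; we repeat their argument for completeness.
What we add is that, with our tie-breaking, the energy does not increase.

\begin{lemma}
\label{lem:round}
Operation~\ref{op:round} gives $|Y_i(t)-X_i(t)|\le D$ for all $i$ and $t$. Moreover, $\sum_ir_iY_i(n)\le\sum_ir_iX_i(n)$.
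\end{lemma}
\begin{proof}
Let $\Delta_i(t)=Y_i(t)-X_i(t)$, so that $\sum_i\Delta_i(t)=0$.
The deadline of a machine never decreases from one step to the next. We use two further facts.
\begin{itemize}
\item[(1)] If $M_i$ is not a candidate in step $t$, then $\Delta_i(t)\ge0$.
\item[(2)] If $u$ is the last of the steps $1,\ldots,s$ in which $M_i$ is chosen, and its deadline in step $u$ is at most $s$, then $\Delta_i(s)<0$.
Indeed, $Y_i(s)\le Y_i(u-1)+D<X_i(s)$.
\end{itemize}
The value $\Delta_i$ increases only in a step $t$ in which $M_i$ is chosen, and then $\Delta_i(t)<p_t$. So $\Delta_i\le D$ throughout.

Suppose that $\Delta_{i_0}(s)<-D$.
Then some other machine has $\Delta_i(s)>0$, so by (2) there is a step $t\le s$ whose chosen machine has a deadline greater than $s$. Take the last such step.
Let $S$ be the set of machines whose deadline in step $t$ is at most $s$. It contains $M_{i_0}$.
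No machine of $S$ is a candidate in step $t$, and the jobs $J_{t+1},\ldots,J_s$ all go to $S$. Hence, by (1),
\[
\sum_{M_i\in S}\Delta_i(s)\ge\sum_{M_i\in S}\Delta_i(t)\ge0.
\]
But every $M_i\in S$ has $\Delta_i(s)<0$.
This follows from (2) if $M_i$ is chosen in one of the steps $t+1,\ldots,s$, and from $Y_i(s)=Y_i(t-1)<X_i(s)-D$ otherwise.
This contradiction proves the first claim.

Next, we show that $\sum_{i>k}\Delta_i(n)\le0$ for every $k\in[m-1]$.
If no machine $M_i$ with $i>k$ is ever chosen with deadline $\infty$, then every term is non-positive by (2).
Otherwise, let $t$ be the last step in which this happens.
By the tie-breaking rule, none of $M_1,\ldots,M_k$ is a candidate in step $t$.
So (1) gives $\sum_{i>k}\Delta_i(t)\le0$, and it suffices to show that $\Delta_i(n)\le\Delta_i(t)$ for all $i>k$.

This is clear if $M_i$ is not chosen after step $t$.
If it is, then its deadline is finite whenever this happens, so $\Delta_i(n)<0$ by (2).
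Its deadline was then also finite in step $t$, in which a machine with deadline $\infty$ was chosen.
Thus $M_i$ was not a candidate in step $t$, and $\Delta_i(t)\ge0$.

Summation by parts now gives
\[
\sum_ir_i\Delta_i(n)=\sum_{k=1}^{m-1}(r_{k+1}-r_k)\sum_{i>k}\Delta_i(n)\le0.
\]
\end{proof}

\subsection{Determining the rejection decisions}

Let again $a_1\le\ldots\le a_n$, and let $0<\epsilon\le1$.
Assume that $A^*\ne\emptyset$ and that the optimal schedule is canonical.
Let $V^*$ be its makespan for (C), or its maximum flow time for (F).
Let $D$ be the longest processing time in $A^*$, and put $\mu=\frac{\epsilon Q^*}{4n}$.
By Lemma~\ref{lem:canon}, every $J_j\in A^*$ completes by time $a_j+nD$.

We guess $D$, $Q^*\ge D$, and a multiple $V$ of $\mu$ with $V^*+\mu\le V\le V^*+2\mu$.
For (F), $V$ lies in $[0,nD+2\mu]$. For (C), it lies in $[a_j,a_j+nD+2\mu]$ for some $j$.
So the number of guesses is polynomial in $n$ and $\frac1\epsilon$. Define
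\[
d_j=\min\{V,\ a_j+nD+\mu\}\ \mbox{ for (C)},\qquad d_j=a_j+V\ \mbox{ for (F)}.
\]
In both cases $d_1\le\ldots\le d_n$, and every $J_j\in A^*$ completes by time $d_j-\mu$ in the optimal schedule.

\begin{definition}
\label{def:plan}
A {\em cell} is a pair $(t,i)$ with an integer $t\ge0$ and $i\in[m]$. Its energy is $r_i\mu$.
It is {\em usable} by $J_j$ if $[t\mu,(t+1)\mu]\subseteq[a_j,d_j]$.
Job $J_j$ is {\em eligible} if $p_j\le D$ and $a_j\le d_j$. Let $k_j=\lfloor p_j/\mu\rfloor$.

A {\em plan} chooses a set $A$ of eligible jobs and gives $k_j$ usable cells to each $J_j\in A$, using no cell twice.
The energy of $J_j\in A$ is that of its cells plus $r_1(p_j-k_j\mu)$, and the energy of the plan is the sum over $A$.
The {\em rounded penalty} of the plan is $\sum_{J_j\notin A}\lfloor e_j/\mu\rfloor$.
\end{definition}

\begin{lemma}
\label{lem:plan}
For the correct guess, a plan with energy at most $U$ and $E(J\setminus A)\le E(R^*)+n\mu$ can be found in time polynomial in the input size and $\frac1\epsilon$.
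\end{lemma}
\begin{proof}
Suppose that $J_j\in A^*$ starts at time $S_j$ on $M_i$ in the optimal schedule.
Give it the cells $(t,i)$ with $\lceil S_j/\mu\rceil\le t<\lceil S_j/\mu\rceil+k_j$.
These cells are usable by $J_j$.
No cell is used twice, since the next job on $M_i$ starts no earlier than $S_j+k_j\mu$.
As $r_1\le r_i$, this plan has energy at most $U$.
Its rounded penalty is at most $E(R^*)/\mu\le4n^2/\epsilon$.

Only $O(mn^3/\epsilon)$ cells are usable by some job. Number them in lexicographic order.
Call a plan {\em ordered} if, whenever $j<j'$, the cells of $J_j$ precede those of $J_{j'}$.
If a cell of $J_j$ comes after a cell of $J_{j'}$, the two jobs can exchange these cells, because $a_j\le a_{j'}$ and $d_j\le d_{j'}$.
So every plan can be sorted into an ordered one with the same set $A$ and the same energy.

Let $G(j,c,y)$ be the least energy of an ordered plan for $J_1,\ldots,J_j$ that uses only the first $c$ cells and has rounded penalty $y$, where $0\le y\le4n^2/\epsilon$.
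Let $\gamma_j(c',c)$ be the energy of $J_j$ when it takes its $k_j$ cheapest usable cells among those numbered $c'+1,\ldots,c$.
Set it to $\infty$ if there are too few such cells or $J_j$ is not eligible. Then
\[
G(j,c,y)=\min\Big\{G(j-1,c,y-\lfloor e_j/\mu\rfloor),\ \min_{0\le c'\le c}\big(G(j-1,c',y)+\gamma_j(c',c)\big)\Big\}.
\]
Here $G(0,c,0)=0$, and all other entries with $j=0$ or $y<0$ are $\infty$.

We take a plan for all $n$ jobs with energy at most $U$ and the smallest possible $y$.
Then $E(J\setminus A)\le\mu y+n\mu\le E(R^*)+n\mu$.
\end{proof}

\subsection{The complete algorithm}

A plan defines a fractional assignment of $A$.
Let $x_{ij}$ be $\mu$ times the number of cells of $J_j$ on $M_i$, and add the remainder $p_j-k_j\mu$ to $x_{1j}$.
Then $\sum_ix_{ij}=p_j$, and $\sum_{i,j}r_ix_{ij}$ is the energy of the plan.
The remainders sum to at most $n\mu$. So for every machine $M_i$ and all $J_g,J_j\in A$ with $g\le j$,
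\begin{equation}
\label{eq:window}
\sum_{J_h\in A,\ g\le h\le j}x_{ih}\le d_j-a_g+n\mu.
\end{equation}

\begin{algorithm}
\caption{An algorithm for (C) and (F)}
\label{alg:main}
\begin{algorithmic}[1]
\State Record the solution that rejects all jobs.
\For{every guess of $D$, $Q^*$ and $V$}
\State Run the dynamic program of Lemma~\ref{lem:plan}. Skip the guess if it finds no plan with energy at most $U$.
\State Apply Operation~\ref{op:round} to the fractional assignment of the plan, taking the jobs of $A$ in {\em decreasing} order of index.
\State Record the canonical schedule of the result, with $J\setminus A$ rejected.
\EndFor
\State Return the cheapest recorded solution.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:general}
For $0<\epsilon\le1$, Algorithm~\ref{alg:main} runs in time polynomial in the input size and $\frac1\epsilon$. It returns a feasible solution of cost at most
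\[
Z^*+(1+\epsilon)Q^*\le(2+\epsilon)Z^*\ \mbox{ for {\rm(C)}},\qquad
Z^*+(2+\epsilon)Q^*\le(3+\epsilon)Z^*\ \mbox{ for {\rm(F)}}.
\]
\end{theorem}
\begin{proof}
There are polynomially many guesses, and the table of the dynamic program has polynomial size for each of them.
Every recorded solution is feasible by Lemma~\ref{lem:round}.
If $A^*=\emptyset$, the first one is optimal. Otherwise, consider the correct guess.

The jobs are rounded in decreasing order of index.
So by Lemma~\ref{lem:round}, the load that a machine receives from the jobs with index at least $g$ differs from its fractional value by at most $D$.
Taking differences, the load from the jobs with index between $g$ and $j$ differs from its fractional value by at most $2D$.

For (C), Lemma~\ref{lem:canon}, Eq.(\ref{eq:window}) and $d_j\le V$ bound the makespan by $V+n\mu+D$.
For (F), they bound the completion time of each $J_j\in A$ by $d_j+n\mu+2D$, now with $d_j=a_j+V$, so its flow time is at most $V+n\mu+2D$.
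By Lemma~\ref{lem:plan},
\[
V+n\mu+E(J\setminus A)\le V^*+E(R^*)+(2n+2)\mu\le Z^*+\epsilon Q^*.
\]
The theorem follows from $D\le Q^*\le Z^*$.
\end{proof}

\section{Conclusions}

With release times and an arbitrary number of machines, an energy bound with non-uniform rates rules out approximation schemes for the maximum flow time and additive approximation schemes for the makespan, unless $\mathrm{P}=\mathrm{NP}$.
The best polynomial-time ratio for (F) then lies between $\frac32$ and $3+\epsilon$.
The best additive error for (C) lies between $\frac12Q^*$ and $(1+\epsilon)Q^*$.

Closing these two gaps for general instances is open.
By Theorem~\ref{thm:simple}, a larger lower bound for (C) would have to use rejection or instances of a different kind.
Our reduction also uses an unbounded number of distinct rates and an exact energy bound.
We do not know whether (F) has a PTAS when the number of rates is fixed, or when the bound may be exceeded by a factor $1+\epsilon$.
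Finally, we do not know whether the guarantee $Z^*+\epsilon Q^*$ is attainable for arbitrary $m$ when all release times are zero.

\end{document}
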